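\documentclass[11pt,leqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{crl}[thm]{Corollary}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rpd}{\operatorname{RPD}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\renewcommand\epsilon{\varepsilon}

\title{Shadows of Random Polytope Descriptors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  A random polytope descriptor summarizes a data set in $\RR^d$ by $m$ halfspaces whose normals are drawn uniformly at random, independently of the data.
  We prove that, for every data set and $0<\epsilon\leq1$, its projection to any $k$-dimensional subspace fixed in advance has at most $m^{1+\epsilon}d^{O(k/\epsilon)}$ faces in expectation.
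  For a uniformly random subspace the bound is $m\,d^{O(k)}$, and this dependence on $m$ is optimal for all $k\geq 2$.
  No symmetry, smoothness or conditioning of the data is required, and the dimension need not be constant.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this article is to show that the low-dimensional projections of a random polytope descriptor are small on average, whatever the data and the ambient dimension.
These descriptors were introduced by Joswig, Kaluba and Ruff \cite{JKR}.
Given a finite set $X\subset\RR^d$, one draws $m$ uniformly random directions, independently of $X$, and bounds each of these linear forms by its $\ell$-th largest value on $X$.
The hope is to obtain polytopes which adapt to any data and yet remain cheap to compute with.
However, the linear bound on the number of vertices in \cite[Proposition~2.2]{JKR} requires a large rotationally invariant sample, so that the descriptor is nearly a ball.
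It also requires $d$ to be constant.
We address both restrictions.

A \emph{shadow} of a polyhedron is its image under the orthogonal projection to a linear subspace, say of dimension $k$.
It records the optimal values of a $k$-parameter family of linear programs.
For $k=d$, finding its vertices is the dual convex hull problem.
For $k=2$, its boundary is the route taken by the shadow vertex simplex method.
Projecting does not help in the worst case: a polytope with $2d$ facets can have a planar shadow with $2^d$ vertices.
For $d$ fixed and $m$ facets, planar shadows even attain the order $m^{\lfloor d/2\rfloor}$ of the upper bound theorem; see Amenta and Ziegler \cite{AZ}.

Several random models are known to behave better.
If the hyperplanes are tangent to a sphere, the expected number of vertices is asymptotically $F(d)\,m$, with $F(d)=d^{\Theta(d)}$; see Buchta, M\"uller and Tichy \cite{BMT} and Newman \cite{Newman}.
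For approximation of other smooth bodies in fixed dimension see B\"or\"oczky and Reitzner \cite{BR}.
Borgwardt \cite{Borgwardt87,Borgwardt99} bounds the expected size of a planar shadow by $O(d^2m^{1/(d-1)})$ in his Rotation-Symmetry Model, where each offset is independent of its direction.
Smoothed analysis gives polynomial bounds for planar shadows when independent noise is added to the coefficients; see Spielman and Teng \cite{ST}, Dadush and Huiberts \cite{DHu}, and Bach and Huiberts \cite{BH}.
A descriptor fits neither model.
Its offsets are a deterministic function of the directions, and the data dictate that function.

Our main contribution is Theorem~\ref{thm:fixed}.
For all $X$ and $\ell$, every $k$-dimensional subspace chosen independently of the directions, and $0<\epsilon\leq 1$, the expected number of faces of the shadow is at most
\[
  m^{1+\epsilon}\,d^{O(k/\epsilon)} \enspace .
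\]
For a uniformly random subspace, Theorem~\ref{thm:random} gives $m\,d^{O(k)}$.
The case $k=d$ says that the descriptor of any data set has $O(m)$ vertices in expectation, for $d$ fixed.
The case $k=2$ carries Borgwardt's polynomial bound over from balls to arbitrary convex bodies.
We are not aware of an earlier bound for arbitrary data which is polynomial in $m$ and $d$, even for $k=2$.

Two known ideas enter the proofs.
Comparing the surface of a normal cone with its volume is the approach of Bonifas et al.\ \cite{BDEHN} and of Dadush and H\"ahnle \cite{DHa}; the latter also use translated measures.
Both assume that all normal cones are wide.
Relating a random configuration to its subconfigurations is in the tradition of Clarkson and Shor \cite{CS}.
We extend the first idea to faces of any codimension, and we use the second to dispose of the thin cones.

The text is organized in this way.
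Section~\ref{sec:shadows} sets up a model which contains the descriptors and proves the two theorems.
It ends with the consequences for the simplex method and for computing shadows.
Section~\ref{sec:examples} studies two data sets which show that neither factor in $m\,d^{O(k)}$ can be substantially improved.
We finish with open questions.

\section{Normal Cones, Resampling, and Shadows}
\label{sec:shadows}

Throughout, $m\geq d\geq 2$ and $[m]=\{1,\dots,m\}$.
Implicit constants are absolute unless we say that $d$ is fixed.
We write $\varphi$ for the standard Gaussian density on $\RR^d$, and $B-j$ for $B\setminus\{j\}$.

\subsection{Random systems and their bases}

We will not use how the offsets are computed from the data.

\begin{dfn}
  A \emph{random system} consists of independent random pairs $(y_i,b_i)\in\Sph^{d-1}\times\RR$, for $i\in[m]$, where each \emph{direction} $y_i$ is uniformly distributed.
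  The \emph{offset} $b_i$ may depend on $y_i$ in any way.
  The associated polyhedron is
  \[
    P \ = \ \{x\in\RR^d \mid \langle y_i,x\rangle\leq b_i \text{ for } i\in[m]\} \enspace .
  \]
\end{dfn}

If $b_i$ is the $\ell$-th largest scalar product of $y_i$ with the points of a fixed finite set $X$, then $P$ is the descriptor $\rpd_{m,\ell}(X)$.
If $X$ is compact and $b_i=\max_{x\in X}\langle y_i,x\rangle$, then $P$ is the \emph{dual bounding body} $D_Y(X)$, where $Y=\{y_1,\dots,y_m\}$.
Random data independent of $Y$ are covered by conditioning on them.
Any $d$ directions are linearly independent almost surely, and we assume this from now on.

The polyhedron $P$ may be empty or unbounded.
It may also fail to be simple, since many hyperplanes can pass through one data point.
So we apply the usual lexicographic perturbation.
For $S\subseteq[m]$ with $|S|\geq d$, let $P_\eta(S)$ be defined by $\langle y_i,x\rangle\leq b_i+\eta^i$ for $i\in S$.
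For all sufficiently small $\eta>0$, this polyhedron contains no line, exactly $d$ inequalities are tight at each vertex, and the index sets of these inequalities do not depend on $\eta$.
We call these sets \emph{bases}, and we collect them in $\cB(S)$.
Note that $\cB(S)$ only depends on the pairs indexed by $S$ and on their order.
We abbreviate $\cB=\cB([m])$.

Let $C_J$ be the cone generated by the $y_i$ with $i\in J$, where $C_\emptyset=\{0\}$.
The cones $C_B$, for $B\in\cB$, are the normal cones at the vertices of $P_\eta([m])$.
So their interiors are disjoint.
If $P\neq\emptyset$, they cover all objective vectors which are bounded above on $P$.
Letting $\eta\to0$ shows that the point $x_B$ defined by $\langle y_i,x_B\rangle=b_i$, for $i\in B$, lies in $P$.

For a linear subspace $W$, with orthogonal projection $\pi_W$, we set
\[
  N(W) \ := \ \bigl|\{B\in\cB \mid C_B\cap W\neq\{0\}\}\bigr| \enspace .
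\]

\begin{lmm}\label{lem:faces}
  If $\dim W=k\geq1$, then $\pi_W(P)$ has at most $N(W)$ vertices and at most $d^kN(W)$ nonempty proper faces.
\end{lmm}
\begin{proof}
  Each of these faces is the set of maximizers of some nonzero $w\in W$.
  Choose $B\in\cB$ with $w\in C_B$, and write $w=\sum_{i\in B}\lambda_i(w)y_i$.
  Since $x_B\in P$, the maximizers of $w$ on $P$ are the points of $P$ where all inequalities with $\lambda_i(w)>0$ are tight.
  The point $x_B$ is one of them, which proves the first claim.

  The face is determined by $B$ and the set $Z=\{i\in B\mid\lambda_i(w)=0\}$.
  The linear forms $\lambda_i|_W$, for $i\in Z$, span a space of dimension less than $k$, and $Z$ contains every $i$ whose form lies in that space.
  So $Z$ is determined by fewer than $k$ of its elements.
  This leaves at most $\sum_{i<k}\binom di\leq d^k$ possibilities for each~$B$.
\end{proof}

\subsection{Resampling one inequality}

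Conditioned on belonging to a basis, a direction can be far from uniform.
The next lemma restores uniformity for one direction, at the price of a sum with $m$ terms.
It is the only place where we need the independence of the pairs.

\begin{lmm}\label{lem:resample}
  Let $m>d$.
  For $|I|=d-1$, let $h(I,y)\geq0$ be a measurable function of the directions indexed by $I$ and of $y\in\Sph^{d-1}$.
  Let $\bar h(I)$ be its average over a uniformly random $y$.
  Then
  \[
    \EE\sum_{B\in\cB}\ \sum_{j\in B}h(B-j,y_j) \ \leq \ \sum_{j=1}^m\ \EE\sum_{B'\in\cB([m]-j)}\ \sum_{\substack{I\subset B'\\ |I|=d-1}}\bar h(I) \enspace .
  \]
\end{lmm}
\begin{proof}
  Fix $j$.
  Let $j\in B\in\cB$ and $I=B-j$.
  The face of $P_\eta([m]-j)$ where the inequalities in $I$ are tight is nonempty and contains no line.
  So it has a vertex, i.e., $I\subset B'$ for some $B'\in\cB([m]-j)$.
  Distinct bases $B$ give distinct sets $I$.
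  Hence
  \[
    \sum_{B\in\cB,\ j\in B}h(B-j,y_j) \ \leq \ \sum_{B'\in\cB([m]-j)}\ \sum_{I\subset B'}h(I,y_j)\enspace .
  \]
  The right hand side does not involve $b_j$, and $y_j$ is independent of the other pairs.
  Take expectations and sum over $j$.
\end{proof}

To estimate such averages we will write $y=g/\|g\|$ for a standard Gaussian vector $g$.
The event $\|g\|\leq\sqrt{2d}$ is independent of $y$, and it has probability at least $1/2$ by Markov's inequality.
So every measurable $f\geq0$ satisfies
\begin{equation}\label{eq:sphere}
  \EE f(y) \ \leq \ 2\,\EE\Bigl[f\bigl(g/\|g\|\bigr)\,\mathbf 1\bigl\{\|g\|\leq\sqrt{2d}\bigr\}\Bigr] \enspace .
\end{equation}

\subsection{Gaussian weights}

We measure the faces of the normal cones with a Gaussian centered at a point $v\in\RR^d$.
For $|J|=d-q$ let
\[
  \gamma_v(J) \ := \ (2\pi)^{-(d-q)/2}\int_{C_J}e^{-\|u-v\|^2/2}\,du \ = \ (2\pi)^{q/2}\int_{C_J}\varphi(u-v)\,du \enspace .
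\]
Here $du$ is the Lebesgue measure on the linear span of $C_J$; for $J=\emptyset$ we evaluate at the origin.
We have $\gamma_v(J)\leq1$.
The quantities to be controlled are
\[
  M_q(v) \ := \ \EE\sum_{B\in\cB}\ \sum_{\substack{J\subseteq B\\|J|=d-q}}\gamma_v(J) \qquad (0\leq q\leq d) \enspace .
\]
Observe that $M_0(v)\leq1$ and $M_d(0)=\EE|\cB|$.

\begin{prp}\label{prp:linear}
  For every random system, every $v\in\RR^d$ and $1\leq q\leq d$,
  \[
    M_q(v) \ \leq \ 8q\binom dq(6d)^q\,m \ \leq \ 8\,(6d^2)^q\,m \enspace .
  \]
\end{prp}
\begin{proof}
  Consider a pair $J\subset B\in\cB$ such that $K=B\setminus J$ has $q$ elements.
  A bar over a vector denotes its projection to the $q$-dimensional space $C_J^\perp$.
  Let $D(B,J)$ be the absolute value of the determinant of the $\bar y_i$, for $i\in K$.
  We call the pair \emph{wide} if $D(B,J)>\delta$ and \emph{thin} otherwise, where
  \[
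    1/\delta \ := \ 4mq\,(4d/\pi)^{q/2} \enspace .
  \]
  Further, we abbreviate $A=8q\binom dq(6d)^q$.

  \emph{Wide pairs.}
  The map $(u,\lambda)\mapsto u+\sum_{i\in K}\lambda_iy_i$ is a bijection from $C_J\times\RR_{\geq0}^K$ to $C_B$ with Jacobian $D(B,J)$.
  Let $\partial_K$ be the product of the directional derivatives along the vectors $-y_i$, for $i\in K$.
  Integrating out each $\lambda_i$ gives
  \begin{equation}\label{eq:parts}
    \int_{C_B}(\partial_K\varphi)(u-v)\,du \ = \ D(B,J)\int_{C_J}\varphi(u-v)\,du \enspace .
  \end{equation}
  For a standard Gaussian $g$ we have $\varphi(z-s)=\varphi(z)\,\EE\, e^{\langle s,z\rangle+\sqrt{-1}\langle s,g\rangle}$.
  Differentiating at $s=0$ yields
  \[
    |\partial_K\varphi(z)| \ = \ \varphi(z)\,\Bigl|\EE\prod_{i\in K}\bigl(\langle y_i,z\rangle+\sqrt{-1}\langle y_i,g\rangle\bigr)\Bigr| \ \leq \ \varphi(z)\,\EE\bigl(\|z\|^2+\|g\|^2\bigr)^{q/2} \enspace .
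  \]
  The last expression does not depend on the directions.
  Its integral over $\RR^d$ is $\EE\,\xi^{q/2}$, where $\xi$ is chi-squared with $2d$ degrees of freedom.
  This is at most $(4d)^{q/2}$, because $\EE\,\xi^q=2d(2d+2)\cdots(2d+2q-2)$.
  The cones $C_B$ have disjoint interiors, so summing \eqref{eq:parts} over all pairs gives
  \[
    \sum_{B,J}D(B,J)\,\gamma_v(J) \ \leq \ \binom dq(8\pi d)^{q/2} \enspace .
  \]
  After dividing by $\delta$ we see that the total weight of the wide pairs is at most $4mq\binom dq(32d^2)^{q/2}\leq Am/2$.

  \emph{Thin pairs.}
  Choose $j\in K$ such that the parallelotope spanned by the $\bar y_i$, for $i\in K-j$, has the largest possible $(q{-}1)$-volume $D'$; for $q=1$ we have $D'=1$.
  Write
  \[
    \bar y_j \ = \ \sum_{i\in K-j}\alpha_i\bar y_i+\beta e \enspace ,
  \]
  where $e\in C_J^\perp$ is a unit vector orthogonal to that parallelotope.
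  Exchanging $\bar y_i$ for $\bar y_j$ produces a parallelotope of volume at least $|\alpha_i|D'$.
  So $|\alpha_i|\leq1$ by the choice of $j$.
  Moreover, $|\beta|=D(B,J)/D'\leq\delta/D'$.

  These bounds on the coefficients define a parallelotope $Q(I,J)\subset C_J^\perp$ which contains $\bar y_j$ and only depends on the directions in $I=B-j$.
  It is centered at the origin, and its volume is $2^q\delta$.
  By \eqref{eq:sphere}, a fresh uniform direction $y$ satisfies
  \begin{align*}
    \Pr\bigl(\bar y\in Q(I,J)\bigr) \ &\leq \ 2\Pr\bigl(\bar g\in\sqrt{2d}\,Q(I,J)\bigr) \\
    &\leq \ 2\,(2\pi)^{-q/2}(2d)^{q/2}\,2^q\delta \ = \ \frac1{2mq} \enspace .
  \end{align*}

  \emph{Induction on $m$.}
  For $m=d$ there is one basis, and $M_q(v)\leq\binom dq\leq Am$.
  For $m>d$ we apply Lemma~\ref{lem:resample} to
  \[
    h(I,y) \ = \ \sum_{J\subseteq I,\ |J|=d-q}\gamma_v(J)\,\mathbf 1\{\bar y\in Q(I,J)\} \enspace .
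  \]
  Each $J\subset B'$ is contained in $q$ of the sets $I\subset B'$, and deleting one pair leaves a random system.
  By induction the expected weight of the thin pairs is therefore at most
  \[
    m\cdot q\cdot\frac1{2mq}\cdot A(m-1) \ \leq \ \frac{Am}2 \enspace .
  \]
  Adding the wide pairs gives $M_q(v)\leq Am$.
  Finally, $q\binom dq\leq d^q$.
\end{proof}

This estimate suffices for random subspaces.
For a fixed subspace we must also exclude that many faces of high codimension accumulate near it.
Moving $v$ away from the origin amounts to looking at a smaller neighborhood of the ray through $v$.
The next result shows that the weights then decay, and that they decay faster the higher the codimension is.

\begin{prp}\label{prp:decay}
  Let $m>d$ and $L=4000\,d^6$.
  For every random system, every $v\neq0$ and $1\leq q\leq d$,
  \[
    M_q(v) \ \leq \ m^2\bigl(L/\|v\|\bigr)^q \enspace .
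  \]
\end{prp}
\begin{proof}
  Set $R=\|v\|$.
  We split each integral $\gamma_v(J)$ into a near part, where $\|u\|\leq R/4$, and a far part.

  In the near part $\|u-v\|^2\geq\|u\|^2+R^2/2$.
  Further, $R^qe^{-R^2/4}\leq(2q/e)^{q/2}\leq d^{q/2}$.
  By Proposition~\ref{prp:linear} the near parts contribute at most
  \begin{equation}\label{eq:near}
    e^{-R^2/4}M_q(0) \ \leq \ m\,\bigl(48\,d^{5/2}/R\bigr)^q \enspace .
  \end{equation}
  For $q=d$ there is no far part, so let $q<d$.

  If $u=\sum_{i\in J}\lambda_iy_i\in C_J$ has norm larger than $R/4$, then $\lambda_j\geq\lambda_0:=R/(4d)$ for some $j\in J$.
  The parametrization $(u',\lambda)\mapsto u'+\lambda y_j$ of $C_J$ by $C_{J-j}\times\RR_{\geq0}$ has Jacobian at most one.
  So the far parts add up to at most $\sum_{B\in\cB}\sum_{j\in B}h(B-j,y_j)$, where
  \[
    h(I,y) \ = \ (2\pi)^{q/2}\sum_{\substack{J'\subseteq I\\|J'|=d-q-1}}\ \int_{C_{J'}}\int_{\lambda_0}^\infty\varphi(u+\lambda y-v)\,d\lambda\,du \enspace .
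  \]
  We average over $y$ with \eqref{eq:sphere} and substitute $\lambda=s\|g\|$.
  Writing $s_0=\lambda_0/\sqrt{2d}$ and $\tau=\sqrt{1+s^2}$, we obtain
  \begin{align*}
    \EE\int_{\lambda_0}^\infty\varphi(u+\lambda y-v)\,d\lambda \ &\leq \ 2\sqrt{2d}\int_{s_0}^\infty\EE\,\varphi(u+sg-v)\,ds\\
    &= \ 2\sqrt{2d}\int_{s_0}^\infty\tau^{-d}\varphi\Bigl(\frac{u-v}\tau\Bigr)\,ds \enspace .
  \end{align*}
  The cone $C_{J'}$ has dimension $d-q-1$ and is invariant under scaling by $\tau$.
  Thus
  \[
    \bar h(I) \ \leq \ 2\sqrt{d/\pi}\int_{s_0}^\infty\tau^{-q-1}\sum_{J'}\gamma_{v/\tau}(J')\,ds \enspace .
  \]
  Now we use Lemma~\ref{lem:resample}, where each $J'\subset B'$ lies in $q+1$ of the sets $I$.
  Then we apply Proposition~\ref{prp:linear} to the systems indexed by $[m]-j$, in codimension $q+1$ and with center $v/\tau$.
  Since $\tau\geq s$, the far parts contribute at most
  \[
    m\,(q+1)\cdot2\sqrt{d/\pi}\cdot8(6d^2)^{q+1}m\cdot\frac{s_0^{-q}}q \ \leq \ 109\,d^{5/2}\,m^2\bigl(34\,d^{7/2}/R\bigr)^q \enspace .
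  \]
  Adding \eqref{eq:near} proves the claim, as $109\cdot34+48<4000$.
\end{proof}

\subsection{Shadows and their faces}

It remains to convert weights into numbers of cones.
Fix a basis $B$ and let $z$ be a standard Gaussian vector.
For $J\subseteq B$, let $p_v(J)$ be the probability that the point of $C_B$ nearest to $v+z$ lies in the relative interior of $C_J$.
These probabilities sum to one.

\begin{lmm}\label{lem:detect}
  Let $J\subseteq B$ with $|J|=d-q$.
  Then $p_0(J)\leq\gamma_0(J)$.
  If $v$ is at distance at most one from $C_B$, then $p_v(J)\leq4^q\gamma_v(J)$.
\end{lmm}
\begin{proof}
  The event in question says that $v+z=u+n$, with $u$ in the relative interior of $C_J$ and $n$ in the cone $T$ of those vectors of $C_J^\perp$ which are nonpositive on $C_B$.
  We have $\|u+n-v\|^2=\|u-v\|^2+\|n\|^2-2\langle n,v\rangle$, and so
  \[
    p_v(J) \ = \ \gamma_v(J)\cdot(2\pi)^{-q/2}\int_Te^{-\|n\|^2/2+\langle n,v\rangle}\,dn \enspace .
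  \]
  For $v=0$ the second factor is at most one.
  If $v$ is within distance one of $C_B$, then $\langle n,v\rangle\leq\|n\|\leq|n_1|+\dots+|n_q|$, in orthonormal coordinates on $C_J^\perp$.
  So the second factor is at most $(\EE\,e^{|z_1|})^q\leq(2\sqrt e)^q\leq4^q$.
\end{proof}

\begin{thm}\label{thm:random}
  Let $P$ be the polyhedron of a random system, e.g., $P=\rpd_{m,\ell}(X)$ for any fixed $X$ and $\ell$.
  Let $W$ be an independent, uniformly random subspace of dimension $k\geq1$.
  Then
  \[
    \EE\,N(W) \ \leq \ 17\,(6d^2)^{k-1}\,m \enspace .
  \]
  Hence $\pi_W(P)$ has at most $m\,d^{O(k)}$ faces in expectation.
  The expected number of vertices of $P$ itself is at most $8d\,(6d)^d\,m$.
\end{thm}
\begin{proof}
  The numbers $\nu_i=\sum_{|J|=i}p_0(J)$ are the conic intrinsic volumes of $C_B$.
  By the conic Crofton formula, see \cite{AL}, a closed convex cone other than a subspace meets $W$ nontrivially with probability $2(\nu_{d-k+1}+\nu_{d-k+3}+\cdots)$.
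  So Lemma~\ref{lem:detect} and Proposition~\ref{prp:linear} give
  \[
    \EE\,N(W) \ \leq \ 2\sum_{q<k}M_q(0) \ \leq \ 16m\sum_{q<k}(6d^2)^q \ \leq \ 17\,(6d^2)^{k-1}m \enspace .
  \]
  The other claims follow from Lemma~\ref{lem:faces} and from $\EE\,N(\RR^d)=M_d(0)$.
\end{proof}

For our main result we use Proposition~\ref{prp:linear} in low codimensions and Proposition~\ref{prp:decay} in high codimensions.

\begin{thm}\label{thm:fixed}
  Let $P$ be the polyhedron of a random system, e.g., $P=\rpd_{m,\ell}(X)$ for any fixed $X$ and $\ell$.
  Let $W$ be any fixed subspace of dimension $k\geq1$.
  Then, for every integer $r\geq1$,
  \[
    \EE\,N(W) \ \leq \ (10^5d^6)^k\,(24d^2)^r\,m^{1+k/r} \enspace .
  \]
  Hence, for $0<\epsilon\leq1$, the shadow $\pi_W(P)$ has at most $m^{1+\epsilon}d^{O(k/\epsilon)}$ faces in expectation.
\end{thm}
\begin{proof}
  For $m=d$ there is only one basis, so let $m>d$.
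  Set $R=8Lm^{1/r}$.
  For a fixed unit vector $c$, let $N_c$ be the number of bases whose cone is within distance $1/R$ of $c$.
  Such a cone $C_B$ is within distance one of $v=Rc$.
  So Lemma~\ref{lem:detect} gives
  \[
    1 \ = \ \sum_{J\subseteq B}p_v(J) \ \leq \ \sum_{J\subseteq B}4^{d-|J|}\gamma_v(J) \enspace ,
  \]
  and therefore $\EE N_c\leq\sum_{q=0}^d4^qM_q(v)$.
  For $q<r$ we have $4^qM_q(v)\leq8(24d^2)^qm$ by Proposition~\ref{prp:linear}.
  For $q\geq r$ Proposition~\ref{prp:decay} yields
  \[
    4^qM_q(v) \ \leq \ 2^{-q}m^{2-q/r} \ \leq \ 2^{-q}m \enspace .
  \]
  Summing the two geometric series we arrive at
  \begin{equation}\label{eq:local}
    \EE N_c \ \leq \ \frac{8\,(24d^2)^r}{24d^2-1}\,m+m \ \leq \ (24d^2)^r\,m \enspace .
  \end{equation}

  The unit sphere of $W$ has a $(1/R)$-net with at most $(3R)^k\leq(10^5d^6)^km^{k/r}$ points.
  Each basis counted by $N(W)$ is counted by $N_c$ for some $c$ in this net.
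  This proves the first claim.
  For the second one take $r=\lceil k/\epsilon\rceil$ and use Lemma~\ref{lem:faces}.
\end{proof}

\begin{rem}
  The subspace $W$ may depend on the data, as long as it does not depend on the directions.
  For instance, it may be spanned by the leading principal components of $X$.
  Moreover, \eqref{eq:local} does not involve a subspace at all.
  It bounds the expected number of optimal bases for any fixed family of objective vectors in terms of the covering number of that family.
\end{rem}

\subsection{Pivoting and double descriptions}

A \emph{double description} of a polytope lists points whose convex hull it is, together with inequalities which define it; redundancy is allowed.
Since $N(W)$ counts bases, Theorem~\ref{thm:fixed} also accounts for degenerate pivots.
We use the unit cost model, as in \cite{JKR}.

\begin{crl}\label{cor:algorithm}
  Consider a random system with $m\geq2d$, conditioned on $P$ being bounded.
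  Suppose that a fixed point $x_0$ is known which lies in $P$ almost surely; for $\rpd_{m,1}(X)$ any point of $X$ will do.
  Let $0<\epsilon\leq1$.
  \begin{enumerate}
  \item Any fixed linear objective can be maximized over $P$ by a deterministic simplex method with at most $m^{1+\epsilon}d^{O(1/\epsilon)}$ pivots in expectation.
  \item For any fixed subspace $W$ of dimension $k\geq2$, a double description of $\pi_W(P)$ can be computed in expected time $m^{2+\epsilon}d^{O(k/\epsilon)}$.
  \end{enumerate}
\end{crl}
\begin{proof}
  By Wendel's theorem \cite{Wendel}, $2d$ or more uniform directions are positively spanning with probability at least $1/2$.
  So the conditioning at most doubles our expectations.

  (1) We run Borgwardt's dimension-by-dimension algorithm \cite{Borgwardt87}, treating $\eta$ symbolically.
  Choose orthonormal coordinates with origin $x_0$ such that the objective is a positive multiple of $e_1$.
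  Let $P^i$ be the intersection of $P_\eta([m])$ with the span of $e_1,\dots,e_i$.
  Normalizing its inequalities gives a random system in $\RR^i$, and this rescaling does not change the lexicographic bases.

  The polytope $P^1$ is a segment.
  For $i\geq2$ an optimal vertex of $P^{i-1}$ lies on an edge of $P^i$ whose normal cone contains a vector $e_1+\alpha e_i$.
  Go to an endpoint of that edge.
  Then move the objective along a segment to $e_1$, and pivot whenever it leaves the current normal cone.
  Almost surely the plane spanned by $e_1$ and $e_i$ meets the cones of codimension two only at the origin.
  So the pivots are well defined, and no basis is repeated.
  Every cone visited meets that fixed plane.
  Now apply Theorem~\ref{thm:fixed} with $k=2$, and sum over $i$.

  (2) The bases counted by $N(W)$ induce a connected subgraph of the graph of $P_\eta([m])$.
  Indeed, their closed cones cover the unit sphere of $W$, which is connected, and the bases whose cones contain a given vector are the vertices of one face.
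  We find one of these bases by (1) and the others by a graph search.
  Each basis has $d$ neighbors.
  For each neighbor $B$, the extreme rays of $C_B\cap W$, if there are any, are found by solving $\binom d{k-1}$ linear systems.
  This takes time $m\,d^{O(k)}$ per basis.

  For each basis found we output the point $\pi_W(x_B)$ and the inequalities $\langle w,x\rangle\leq\langle w,x_B\rangle$, where $w$ generates an extreme ray of $C_B\cap W$.
  This is a double description, since the cones $C_B\cap W$ cover $W$, and on each of them the support function of $\pi_W(P)$ equals $\langle\,\cdot\,,x_B\rangle$.
\end{proof}

For $W=\RR^d$ the search visits at most $m\,d^{O(d)}$ bases in expectation, by Theorem~\ref{thm:random}.
So, under the hypotheses of the corollary and for $d$ fixed, all vertices of a descriptor are found in expected time $O(m^2)$.
In particular, this gives the exact vertex barycenter, which is one of the central points proposed in \cite{JKR}.

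\section{Examples}
\label{sec:examples}

Two data sets show how far Theorem~\ref{thm:random} can be improved.
Both lower bounds are stated for a random subspace.
By averaging, each of them also holds for some fixed subspace.

\subsection{A flat polygon}

For the ball, Borgwardt's bound on planar shadows grows like $m^{1/(d-1)}$.
Flat data behave differently.

\begin{prp}\label{prp:polygon}
  For each $d$ there is $c_d>0$ with the following property.
  Let $m\geq8d$, and let $X$ be the vertex set of a regular $n$-gon in the span of $e_1$ and $e_2$, where $n=\lfloor m/(2d)\rfloor$.
  Then, for $2\leq k\leq d$, a uniformly random $k$-dimensional shadow of $\rpd_{m,1}(X)$ has at least $c_d\,m$ vertices in expectation.
\end{prp}
\begin{proof}
  The normal cone $\Omega_i\subset\RR^d$ of the polygon at its vertex $x_i$ is a wedge of angle $2\pi/n$.
  Let $U_i$ be the interior of the cone generated by $Y\cap\Omega_i$.
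  The inequalities with these directions are tight at $x_i$.
  So each $w\in U_i$ has $x_i$ as its unique maximizer on $P$.
  Hence the number of sets $U_i$ met by $W$ is a lower bound for the number of vertices of $\pi_W(P)$.
  That number is monotone in $W$, and we may assume $k=2$.

  We claim that an independent standard Gaussian $z$ lies in $\bigcup U_i$ with probability at least some $p=p(d)>0$.
  Condition on $z\in\Omega_i$.
  The size of $Y\cap\Omega_i$ is binomial with mean at least $2d$, so it is at least $d$ with probability at least $1/2$.
  In that case we give the first $d$ of these directions independent Gaussian lengths.
  Together with $z$, they form $d+1$ independent Gaussians conditioned on $\Omega_i$.
  We use coordinates with respect to $e_3,\dots,e_d$ and the two unit vectors which generate the planar sector of $\Omega_i$.
  On $[0,1]^d$ the conditional density is then $n\sin(2\pi/n)\geq4$ times the value of $\varphi$ at a point of norm at most $d$.
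  This lower bound does not depend on $n$.
  The event that one vector lies in the interior of the cone of the $d$ others is invariant under linear isomorphisms, and it has positive Lebesgue measure in $([0,1]^d)^{d+1}$.
  The claim follows.

  Now let $W$ be the image of a standard Gaussian $d\times2$ matrix $G$.
  Let $Z$ be the fraction of those $s\in\Sph^1$ for which $Gs\in\bigcup U_i$; then $\EE Z\geq p$.
  If $\kappa$ is the condition number of the top $2\times2$ block of $G$, each wedge accounts for a fraction of at most $\kappa/n$.
  So $W$ meets at least $nZ/\kappa$ of the sets $U_i$.
  Choose $\kappa_0$ with $\Pr(\kappa>\kappa_0)\leq p/2$.
  Then $\EE[nZ/\kappa]\geq np/(2\kappa_0)$.
\end{proof}

\subsection{The round sphere}

The second example concerns the dependence on the dimension.

\begin{prp}\label{prp:sphere}
  There is an absolute constant $C$ such that, for $d\geq C$, $m\geq Cd$ and $2\leq k\leq d$, a uniformly random $k$-dimensional shadow of $D_Y(\Sph^{d-1})$ has at least $\frac14\bigl(d/(2k)\bigr)^{(k-1)/2}$ vertices in expectation.
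\end{prp}
\begin{proof}
  For $d$ large, the caps $\{y\in\Sph^{d-1}\mid\langle w,y\rangle\geq4/\sqrt d\}$ with $\|w\|=1$ have measure at least an absolute constant $\alpha>0$.
  Their VC-dimension is at most $d+1$.
  By the $\epsilon$-net theorem \cite{BEHW}, $O((d/\alpha)\log(1/\alpha))$ random points meet all of them with probability at least $1/2$.
  We condition on a set $Y$ with this property.
  Then $\conv(Y)$ contains the ball of radius $4/\sqrt d$ about the origin, whose volume is at least $(8/d)^d$.

  All offsets equal one, and $P$ is almost surely simple.
  For $B\in\cB$ the set $C_B\cap\conv(Y)$ is the simplex spanned by the origin and the $y_i$ with $i\in B$.
  Its volume is at most $1/d!$.
  So $\gamma_0(B)\leq d^d/(8^dd!)\leq(e/8)^d\leq e^{-d}$, while $\sum_B\gamma_0(B)=1$.

  Let $W$ be the image of a standard Gaussian $d\times k$ matrix $G$.
  Let $Z_B$ be the fraction of those $s\in\Sph^{k-1}$ for which $Gs$ lies in the interior of $C_B$.
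  Almost surely $\sum Z_B=1$, so the shadow has at least $1/\sum Z_B^2$ vertices.
  For $s,s'\in\Sph^{k-1}$ the vectors $Gs$ and $Gs'$ are standard Gaussians with correlation $\rho=\langle s,s'\rangle$.
  By Nelson's hypercontractive inequality \cite{Nelson}, both lie in a given set of Gaussian measure $\gamma$ with probability at most $\gamma^{2/(1+|\rho|)}$.
  Taking $s$ and $s'$ independent and uniform, we get
  \[
    \EE\sum_BZ_B^2 \ \leq \ \EE\,e^{-d(1-|\rho|)/2} \ \leq \ 2\,\EE\,e^{-d\|s-s'\|^2/4} \enspace .
  \]
  Since $\Pr(\|s-s'\|\leq t)\leq t^{k-1}$, this is at most
  \[
    2\int_0^\infty e^{-t}\,(4t/d)^{(k-1)/2}\,dt \ \leq \ 2\,(2k/d)^{(k-1)/2} \enspace .
  \]
  Jensen's inequality and the factor $1/2$ from the conditioning finish the proof.
\end{proof}

Taking $m=\lceil Cd\rceil$ and $k\leq\sqrt d$ shows that the exponent $O(k)$ in Theorem~\ref{thm:random} cannot be replaced by $o(k)$.

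\section{Conclusion and Outlook}

The low expected complexity of a random polytope descriptor is caused by its directions alone.
The data only enter through the offsets, and Lemma~\ref{lem:resample} eliminates those.
In high dimensions a complete list of vertices can still be exponentially long.
Yet every fixed projection of bounded dimension has expected size almost linear in $m$ and polynomial in~$d$.

Some questions remain open.
Proposition~\ref{prp:polygon} shows that the exponent of $m$ in Theorem~\ref{thm:fixed} is optimal up to $\epsilon$, but we do not know if $m\,d^{O(k)}$ holds for every fixed subspace.
Our bounds concern expectations, and tail estimates much stronger than Markov's inequality would be useful in applications with a fixed time budget.
Finally, the independence of data and directions is essential for the proofs.
They say nothing about an embedding which is trained after the directions have been drawn and with access to them.

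\begin{thebibliography}{99}

\bibitem{AL}
D.~Amelunxen and M.~Lotz, \emph{Intrinsic volumes of polyhedral cones: a combinatorial perspective}, Discrete Comput. Geom. \textbf{58} (2017), 371--409.

\bibitem{AZ}
N.~Amenta and G.~M. Ziegler, \emph{Deformed products and maximal shadows of polytopes}, Contemp. Math. \textbf{223} (1999), 57--90.

\bibitem{BH}
E.~Bach and S.~Huiberts, \emph{Optimal smoothed analysis of the simplex method}, arXiv:2504.04197.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM \textbf{36} (1989), 929--965.

\bibitem{BDEHN}
N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier, \emph{On sub-determinants and the diameter of polyhedra}, Discrete Comput. Geom. \textbf{52} (2014), 102--115.

\bibitem{Borgwardt87}
K.~H. Borgwardt, \emph{The simplex method: a probabilistic analysis}, Springer, 1987.

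\bibitem{Borgwardt99}
K.~H. Borgwardt, \emph{A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes}, Math. Oper. Res. \textbf{24} (1999), 544--603.

\bibitem{BR}
K.~B\"or\"oczky, Jr. and M.~Reitzner, \emph{Approximation of smooth convex bodies by random circumscribed polytopes}, Ann. Appl. Probab. \textbf{14} (2004), 239--273.

\bibitem{BMT}
C.~Buchta, J.~M\"uller, and R.~F. Tichy, \emph{Stochastical approximation of convex bodies}, Math. Ann. \textbf{271} (1985), 225--235.

\bibitem{CS}
K.~L. Clarkson and P.~W. Shor, \emph{Applications of random sampling in computational geometry, II}, Discrete Comput. Geom. \textbf{4} (1989), 387--421.

\bibitem{DHa}
D.~Dadush and N.~H\"ahnle, \emph{On the shadow simplex method for curved polyhedra}, arXiv:1412.6705.

\bibitem{DHu}
D.~Dadush and S.~Huiberts, \emph{A friendly smoothed analysis of the simplex method}, arXiv:1711.05667.

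\bibitem{JKR}
M.~Joswig, M.~Kaluba, and L.~Ruff, \emph{Random polytope descriptors}, arXiv:2009.13987.

\bibitem{Nelson}
E.~Nelson, \emph{The free Markoff field}, J. Funct. Anal. \textbf{12} (1973), 211--227.

\bibitem{Newman}
A.~Newman, \emph{Doubly random polytopes}, arXiv:2006.07000.

\bibitem{ST}
D.~A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM \textbf{51} (2004), 385--463.

\bibitem{Wendel}
J.~G. Wendel, \emph{A problem in geometric probability}, Math. Scand. \textbf{11} (1962), 109--111.

\end{thebibliography}

\end{document}
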